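# The Smoothness Threshold for AUC Inference on Surrogate-Derived Models under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A score learned from surrogate labels is commonly judged by its AUC for a gold-standard outcome in a target population. Existing root-$n$ theory for this quantity assumes that the AUC has a quadratic expansion in the score error. We determine when root-$n$ inference is possible without that assumption. Let the surrogate regression be $s$-Hölder in $d\ge2$ covariates, and require of the score distribution only a bounded density. The threshold is $s^\star=\max\{d,3(d-1)/2\}$. Above it, a cross-fitted one-step estimator is uniformly asymptotically normal. Below it, every estimator is polynomially slower than root-$n$, even if the gold-outcome regression and all covariate laws are known. For $s<d$, no debiasing method improves on the exponent of the plug-in estimator. The minimax exponent is discontinuous in $s$: it jumps at $s=d$ and at every $s=k(d-1)/(k-1)$ with $3\le k<d$. We determine it between the jumps for $d\le8$, and immediately before each jump in every dimension. The proofs rest on a quantitative Sard-type theorem for functions whose values have a bounded density.

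## 1 Introduction

Proxy measurements and language models supply labels cheaply, and prediction scores are often trained on them. A user needs to know how well such a score ranks the gold-standard outcome where it will be deployed. Shi, Liu and Zhou (2026) formalized this problem with three samples and used the area under the ROC curve (AUC) as the primary endpoint in their applications.

Their Theorem 4 gives asymptotic normality of a one-step AUC estimator when the score is estimated at rate $o_p(n^{-1/4})$. It requires continuously differentiable score densities and a second-order expansion along the path from the true score to the fitted one. The latter condition postulates the quadratic remainder on which the $n^{-1/4}$ rule rests. We ask what can be achieved without these two conditions.

We keep their setting. There is a gold-labeled sample of $(X,Y)$, a surrogate-labeled sample of $(X,S)$, and an unlabeled target sample of $X$. They are indexed by $g\in\mathcal G=\{\mathrm{HL},\mathrm{AL},\mathrm T\}$ and have sizes $n_g$ and covariate densities $p_g$. Both labels are binary. Write
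$$
M(x)=\mathbb E_{\mathrm{HL}}(Y\mid X=x)=\mathbb E_{\mathrm T}(Y\mid X=x),\qquad m(x)=\mathbb E_{\mathrm{AL}}(S\mid X=x).
$$
The population score is $Z=m(X)$. With primes denoting an independent target copy, the estimand is
$$
A=\mathbb P_{\mathrm T}(Z>Z'\mid Y=1,\ Y'=0).
$$

We assume that $m$ is $s$-Hölder on $[0,1]^d$ and that $Z$ has a bounded density. Some restriction on near-ties is unavoidable, because shrinking $m$ toward a constant hides it from the data and leaves $A$ unchanged. The other nuisance functions have the customary smoothness $\alpha>d/2$.

Several literatures bear on the question. Smooth integral functionals are root-$n$ estimable above smoothness $d/4$ (Bickel and Ritov 1988; Birgé and Massart 1995; Robins et al. 2008), and first-order debiasing suffices above $d/2$. When a regression function is evaluated against its own outcome, it maximizes the AUC, so its first-order effect vanishes (Williamson et al. 2023). A surrogate score has no such protection. Chen and Gao (2026) obtain the rate $n^{-s/(2s+1)}$ for integrals over one upper level set, for sufficiently large $s$ and a gradient that does not vanish at that level. The AUC involves all levels, including critical ones. Audibert and Tsybakov (2007) observed in classification that smoothness and a margin condition restrict each other. Our results come from a similar interaction at all levels at once.

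**Technical challenge.** The second-order effect of score error on the AUC depends on the roughness of the score density, and critical points of $m$ create such roughness. The Morse–Sard theorem and Whitney's counterexample show that the geometry of critical values changes at smoothness $d$ (Whitney 1935; Morse 1939; Sard 1942). Covering the domain by polynomial pieces, as in Yomdin (1983), gives root-$n$ estimation for $s>3d/2$. This is not sharp. The exact threshold depends on whether $m$ can be flat to second order on a large subset of a hypersurface while $Z$ keeps a bounded density.

**Technical and practical novelty.** We show that such flatness is possible for $s<3(d-1)/2$ and is confined to codimension two for $s>s^\star$. This yields the sharp root-$n$ threshold
$$
s^\star=\max\{d,\ 3(d-1)/2\}.
$$
Above it, Wald intervals are valid with no assumption on the score-estimation path or on the smoothness of the score density. Below it, the minimax exponent increases through jumps, in contrast with the continuous elbow of classical functional estimation. In dimensions two and three it jumps directly from $1/3$ to $1/2$.

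## 2 Method

Let $p_1=\mathbb E_{\mathrm T}M$, $p_0=1-p_1$, and $w_g=p_{\mathrm T}/p_g$. Let $F$ and $f_Z$ be the target distribution function and density of $Z$. Put $G_1(t)=\mathbb E_{\mathrm T}[M\mathbb I\{Z>t\}]$ and $q_1=-G_1'$.

**Population Identities.** Since ties have probability zero,
$$
A=\frac{\eta-p_1^2/2}{p_1p_0},\qquad \eta=\mathbb E_{\mathrm T}\{MF(Z)\}.\tag{1}
$$
Let $\Phi$ be the standard normal distribution function and $K_h$ the $\mathcal N(0,h^2)$ density. For a generic score $z$, define
$$
\eta_h(z)=\mathbb E_{\mathrm T\times\mathrm T}\Big[M(X)\,\Phi\Big\{\frac{z(X)-z(X')}{h}\Big\}\Big].
$$
Exchanging $X$ and $X'$ shows that its derivative in direction $\delta$ is
$$
\mathbb E_{\mathrm T\times\mathrm T}\big[\delta(X)\{M(X)-M(X')\}K_h\{z(X)-z(X')\}\big].\tag{2}
$$

**Cross-fitted Implementation.** Choose a dyadic $\ell\asymp(\log n_{\mathrm{AL}}/n_{\mathrm{AL}})^{1/(2s+d)}$ and set $h=\ell^s$. Split each sample into a fixed number of equal folds. Outside one fold, fit $\hat m$ by least squares with a polynomial of degree less than $s$ on each grid cube of side $\ell$. Fit $\hat M$, $\hat w_{\mathrm{HL}}$, and $\hat w_{\mathrm{AL}}$ by any learners satisfying Assumption A.2.

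Let $\hat{\mathbb P}_g$ average over the held-out fold of sample $g$, and define
$$
\hat F(t)=\hat{\mathbb P}_{\mathrm T}\Phi\{(t-\hat m)/h\},\qquad
\hat\Gamma(x)=\hat{\mathbb P}_{\mathrm T}\big[\{\hat M(x)-\hat M\}K_h\{\hat m(x)-\hat m\}\big].
$$
The fold estimates are
$$
\begin{aligned}
\hat\eta&=\hat{\mathbb P}_{\mathrm T}\{\hat M\hat F(\hat m)\}
+\hat{\mathbb P}_{\mathrm{HL}}\{\hat w_{\mathrm{HL}}(Y-\hat M)\hat F(\hat m)\}
+\hat{\mathbb P}_{\mathrm{AL}}\{\hat w_{\mathrm{AL}}(S-\hat m)\hat\Gamma\},\\
\hat p_1&=\hat{\mathbb P}_{\mathrm T}\hat M+\hat{\mathbb P}_{\mathrm{HL}}\{\hat w_{\mathrm{HL}}(Y-\hat M)\}.
\end{aligned}\tag{3}
$$
Average both over folds, substitute them into (1), and clip to $[0,1]$ to obtain $\hat A$. This is a smoothed version of the one-step estimator of Shi, Liu and Zhou, with the bandwidth matched to the uniform score error.

## 3 Theoretical Results

Let $\mathcal P$ be the model in Assumption A.1, and put $\rho_n=(\sum_g n_g^{-1})^{1/2}$. When the three samples have a common size $n$, write
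$$
\mathcal R_n=\inf_{\tilde A}\sup_{\mathcal P}\mathbb E|\tilde A-A|,\qquad \varepsilon_n=n^{-s/(2s+d)}.
$$
Thus $\varepsilon_n$ is the usual rate for estimating $m$. The lower bounds require the model constant $B$ to exceed a number depending only on $(s,d,\alpha)$.

### 3.1 Root-$n$ Inference

**Theorem 1 (Sharp Root-$n$ Threshold).** *Let $d\ge2$.*

*(a) If $s>s^\star$, then $\mathcal R_n\asymp n^{-1/2}$.*

*(b) If $s<s^\star$, then $\mathcal R_n\ge n^{-1/2+c}$ for some $c>0$ and all large $n$. This holds even when all covariate laws are known to be uniform and $M$ is a known $C^\infty$ function.*

At $s=3(d-1)/2$, the regression exponent is $3(d-1)/(8d-6)$, which tends to $3/8$ with $d$. Hence, under a bounded score density alone, no uniform score rate $n^{-a}$ with $a<3/8$ guarantees root-$n$ estimation of the AUC.

Above the threshold, we recover the influence functions found by Shi, Liu and Zhou. With $c_A=p_1+A(p_0-p_1)$ and $\Gamma_S=Mf_Z(Z)-q_1(Z)$, they are
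$$
\begin{gathered}
\varphi_{\mathrm{HL}}=\frac{w_{\mathrm{HL}}(Y-M)\{F(Z)-c_A\}}{p_1p_0},\qquad
\varphi_{\mathrm{AL}}=\frac{w_{\mathrm{AL}}(S-Z)\Gamma_S}{p_1p_0},\\
\varphi_{\mathrm T}=\frac{MF(Z)+G_1(Z)-2\eta-c_A(M-p_1)}{p_1p_0}.
\end{gathered}
$$
Let $\sigma_n^2=\sum_g n_g^{-1}\mathrm{Var}_g(\varphi_g)$. Define $\hat\sigma_n^2$ from the empirical variances of the cross-fitted plug-in values, using $\hat F$, $\hat\Gamma$, and $\hat G_1(t)=\hat{\mathbb P}_{\mathrm T}[\hat M\Phi\{(\hat m-t)/h\}]$. Write $\mathbb P_{g,n}$ for the average over all of sample $g$.

**Theorem 2 (Asymptotic Normality and Confidence Interval).** *Suppose Assumptions A.1 and A.2 hold, $s>s^\star$, and $\min_g n_g\to\infty$. Uniformly over $\mathcal P$,*
$$
\hat A-A=\sum_{g\in\mathcal G}\mathbb P_{g,n}\varphi_g+o_p(\rho_n),\qquad \hat\sigma_n=\sigma_n+o_p(\rho_n).
$$
*For each $c>0$, $(\hat A-A)/\hat\sigma_n\Rightarrow\mathcal N(0,1)$ uniformly over the laws with $\sigma_n\ge c\rho_n$. The Wald interval is therefore uniformly valid over these laws.*

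No relation among the three sample sizes is required.

### 3.2 Minimax Rates below the Threshold

For integers $k\ge2$, define
$$
s_k=\frac{k(d-1)}{k-1}.
$$
For $d\ge4$, these points satisfy $d=s_d<\dots<s_3=s^\star$. When $s>d$, put
$$
\lambda=1-\frac{d-1}{s},\qquad k=\max\{2,\lfloor1/\lambda\rfloor\},\qquad
\gamma_0=\min\Big\{\frac1k,\ \lambda+\frac{1-\lambda}{s-1}\Big\}.\tag{4}
$$
For $d<s\le s_3$, this $k$ is the integer with $s_{k+1}<s\le s_k$. When $s\le d$, put $\gamma_0=0$.

**Theorem 3 (Discontinuous Minimax Exponent).** *Let $d\ge2$.*

*(a) If $s<d$, then $\mathcal R_n=\varepsilon_n^{1+o(1)}$. This rate is attained without the surrogate-source correction in (3).*

*(b) If $s_{k+1}<s<s_k$ with $3\le k<d$, then*
$$
\varepsilon_n^{1+1/k+o(1)}\le\mathcal R_n\le\varepsilon_n^{1+\gamma_0-o(1)}.
$$
*The exponents agree on the whole interval if $d\le8$. In every dimension they agree on a left neighborhood of $s_k$.*

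*(c) The exponent $-\log\mathcal R_n/\log n$, taken in either its lower or its upper limit, jumps upward at $s=d$ and at every $s_k$ with $3\le k<d$.*

For example, in dimension five the exponents are as follows.

| Smoothness | Minimax exponent | Values |
|---|---|---|
| $s<5$ | $s/(2s+5)$ | below $0.334$ |
| $5<s<16/3$ | $\frac54\,s/(2s+5)$ | $0.417$ to $0.426$ |
| $16/3<s<6$ | $\frac43\,s/(2s+5)$ | $0.454$ to $0.471$ |
| $s>6$ | $1/2$ | $0.5$ |

A volume calculation explains the points $s_k$. Consider a score $y^k+b(x)$, where $y$ is one covariate and $b$ varies by only $h=\ell^s$ on a cube of side $\ell$ in the others. A slab of volume $h^{1/k}\ell^{d-1}$ is then mapped into a score interval of length about $h$. A bounded density permits this only if $s\le s_k$. When it is permitted, such slabs can carry total probability about $h^{1/k}$. Undetectable changes in their ordering then move the AUC by about $h^{1+1/k}$. The exponent jumps because $k$ must be an integer.

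## 4 Discussion

Evaluating a surrogate-derived score can be as hard as learning it. For $s<d$, worst-case AUC accuracy of order $n_{\mathrm{HL}}^{-1/2}$ requires about $n_{\mathrm{HL}}^{1+d/(2s)}$ surrogate labels, whatever correction is used. For $s>s^\star$, a number proportional to $n_{\mathrm{HL}}$ suffices.

The lower bounds do not contradict Shi, Liu and Zhou, whose additional conditions exclude our hard instances. They show that some such conditions are indispensable below $s^\star$.

Two cases remain unresolved. We do not determine the rate at the jump points themselves. For $d\ge9$, our bounds can differ inside the intervals $(s_{k+1},s_k)$. Corollary B.1 shows that this gap vanishes as $d\to\infty$ with $s/d$ fixed.

# Appendices

Appendix A specifies the model. Appendix B states the geometric estimates and the general risk bounds. Appendix C proves all results.

## A Formal Assumptions

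The norm $\|f\|_{C^s}$ controls derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorm of order $s-\lceil s\rceil+1$ of the highest ones. We write $|\nabla^jf|$ for the largest absolute partial derivative of order $j$, and $|V|$ for Lebesgue measure. For dyadic $r$, $\mathcal Q_r$ is the grid of cubes of side $r$ in $[0,1]^d$. Constants $c,C$ may depend on fixed parameters, but not on sample sizes or on the law in $\mathcal P$.

**Assumption A.1 (Model $\mathcal P$).** Fix $d\ge2$, $s>0$, $\alpha>d/2$, and $B<\infty$.

*(a) Sampling and transportability.* The three samples are independent and each is i.i.d., with covariates in $[0,1]^d$. The regression $M$ is shared by the gold source and the target, and $p_0,p_1\ge1/B$.

*(b) Other nuisance functions.* We have $\|M\|_{C^\alpha}\le B$. For each $g$, $p_g\ge1/B$ and $\|p_g\|_{C^\alpha}\le B$.

*(c) Score.* We have $\|m\|_{C^s}\le B$ and $f_Z\le B$.

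In particular, every Borel set $H\subset\mathbb R$ satisfies
$$
|m^{-1}(H)|\le B^2|H|.\tag{A.1}
$$

**Assumption A.2 (Fitted Nuisance Functions).** In each fold, $0\le\hat M\le1$ and $0\le\hat w_g\le C$. Uniformly over $\mathcal P$, their expected squared $L_2$ errors are at most $r_n^2=o(\rho_n)$.

Clipped piecewise-polynomial estimators satisfy Assumption A.2. They give $r_n\le C(\min_gn_g)^{-\alpha/(2\alpha+d)}$, and $\alpha>d/2$.

The fitted score attains the standard uniform rate (Stone 1982):
$$
\|\hat m-m\|_\infty\le Ch\quad\text{with probability at least }1-C/n_{\mathrm{AL}}.\tag{A.2}
$$
Indeed, Bernstein's inequality and a union bound make all rescaled Gram matrices well conditioned. They also bound all local noise averages by $C\{\log n_{\mathrm{AL}}/(n_{\mathrm{AL}}\ell^d)\}^{1/2}\le Ch$. The approximation error is at most $C\ell^s$.

## B Additional Theoretical Results

### B.1 Regularity Implied by a Bounded Score Density

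For a function $f$ on a cube $Q$, define its concentration by
$$
\omega_f(Q,u)=\sup_t|\{x\in Q:t\le f(x)\le t+u\}|.
$$

**Proposition B.1 (A Sard-Type Concentration Bound).** *Suppose $s>d$, $\|m\|_{C^s}\le B$, and (A.1) holds. For every $\gamma<\gamma_0$ and every dyadic $\ell$,*
$$
\sum_{Q\in\mathcal Q_\ell}\omega_m(Q,\ell^s)\le C\ell^{s\gamma}.
$$

For a score $z$ and weight $a$, let $\mu_{z,a}(H)=\int a(x)\mathbb I\{z(x)\in H\}\,dx$. Let $\|f\|_\ell$ be the largest $C^s$ norm of $f$ on a cube of $\mathcal Q_\ell$, after rescaling that cube to unit size. Call $\gamma$ *admissible* if $\gamma=0$ or $0<\gamma<\min\{\gamma_0,\alpha/s\}$.

**Proposition B.2 (Regularity of Weighted Score Densities).** *Suppose Assumption A.1 holds and $\gamma$ is admissible. If $\ell$ is dyadic, $h\asymp\ell^s$, and $\|z-m\|_\ell\le Ch$, then*
$$
\|K_h'*\mu_{z,ab}\|_1\le Ch^{\gamma-1}\|a\|_\ell\|b\|_{C^\alpha}.
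$$

### B.2 General Risk Bounds

**Theorem B.1 (Upper Bound).** *Under Assumptions A.1 and A.2, every admissible $\gamma$ satisfies*
$$
\sup_{\mathcal P}\mathbb E|\hat A-A|\le C(\rho_n+h^{1+\gamma}).
$$

**Theorem B.2 (Lower Bound).** *Let $0\le j<d$, and let $k_1,\dots,k_j$ be positive integers smaller than $s$. Put $\kappa=\sum_i1/k_i$, with $\kappa=0$ if $j=0$. If*
$$
\kappa<\tfrac12\qquad\text{and}\qquad s<\frac{d-j}{1-\kappa},
$$
*then $\mathcal R_n\ge\varepsilon_n^{1+\kappa+o(1)}$. The bound holds with uniform covariate laws and a known $C^\infty$ function $M$.*

**Corollary B.1 (Large Dimension).** *Let $s=\tau d$ with $\tau\in(1,3/2)$ fixed. As $d\to\infty$, the lower and upper minimax exponents both converge to $(2\tau-1)/(2\tau+1)$.*

## C Proofs

### C.1 Geometric Tools Used Below

Call a set *tame* if it is a Boolean combination of boundedly many polynomial inequalities of bounded degree. A tame set meets each line in boundedly many intervals. By the Tarski–Seidenberg theorem, its projections and its sums with segments are tame. Let $N(V,r)$ count the cubes of $\mathcal Q_r$ that meet $V$, and let $\pi_I$ project onto the coordinates in $I$.

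Parts (a) and (b) of the next lemma are standard (Yomdin 1983; Yomdin and Comte 2004). Part (c) is the observation behind the stationary set method of Basu et al. (2021).

**Lemma C.1 (Tame Sets).** *Let $P$ and $a$ be polynomials of bounded degree.*

*(a) For tame $V\subset[0,1]^d$,*
$$
N(V,r)\le C\sum_{I\subset\{1,\dots,d\}}r^{-|I|}|\pi_IV|,
$$
*where the empty set contributes one.*

*(b) If $Q$ has side $r$, then $P(\{x\in Q:|\nabla P|\le u\})$ is covered by $C$ intervals of length $Cur$.*

*(c) The function $t\mapsto\int_Qa\,\mathbb I\{t<P\le t+u\}$ is piecewise monotone with at most $C$ pieces, uniformly in $P$, $a$, $Q$, and $u$.*

*Proof.* (a) We have $r^dN(V,r)\le|V+[-r,r]^d|$. Thickening a tame set by $r$ in one coordinate adds at most $Cr$ times the volume of its projection along that coordinate. Apply this one coordinate at a time.

(b) The image consists of boundedly many intervals. Semialgebraic choice gives a tame section $t\mapsto x(t)$ into the indicated set, with $P(x(t))=t$. Its coordinates are $C^1$ and monotone on boundedly many pieces, so its length is at most $Cr$. Integrate $1\le Cu|x'(t)|$.

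(c) The integral is a difference of volumes in two semialgebraic families. Such volumes are polynomials in globally subanalytic functions of the parameters and their logarithms (Comte, Lion and Rolin 2000). They are therefore definable in $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries and Miller 1994). In a definable family of univariate functions, the number of monotone pieces is uniformly bounded. ∎

**Lemma C.2 (Concentration along a Line).** *Let $j\ge2$, and let $f$ be $C^j$ with $|f^{(j)}|\ge\beta>0$ on an interval of length at most $\sqrt d$. Suppose $w=(h/\beta)^{1/j}\le\ell\le1/2$. Let $E$ be a subset such that, on each subinterval of length $\ell$, the values of $f$ on $E$ lie in $C$ intervals of length $h$. Then $|E|\le Cw\log(1/w)$.*

*Proof.* The van der Corput sublevel estimate gives $|\{|f'|\le\beta u^{j-1}\}|\le Cu$ for every $u>0$ (Carbery, Christ and Wright 1999). The set with $u=w$ thus contributes at most $Cw$.

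For $u=2^iw\le1$, consider the set where $\beta u^{j-1}<|f'|\le\beta(2u)^{j-1}$, omitting the upper restriction for the last $u$. By Rolle's theorem it consists of boundedly many intervals. Their total length is at most $Cu$, and $f$ is monotone on each. This set therefore contributes at most
$$
C(1+u/\ell)\frac{h}{\beta u^{j-1}}\le C\,\frac uw\,\frac{w^j}{u^{j-1}}\le Cw.
$$
There are $O(\log(1/w))$ values of $u$. ∎

### C.2 Proof of Proposition B.1

The sum is at most one, so we may assume that $\ell$ is small. Put $h=\ell^s$. Definition (4) and $s>d$ give $\lambda>\max\{1/s,1/(k+1)\}$ and $k<s$. Take $\epsilon>0$ so small that
$$
\lambda'=\min\{\lambda,1/k\}-\epsilon>\max\{1/s,1/(k+1)\}.
$$
Set $t_r=r^{s\lambda'}$. Since $s\lambda=s-d+1$, as $r\to0$ we have
$$
t_r=o(r),\qquad t_r^{k+1}\le r^s,\qquad r^s/t_r=o(r^{d-1}).\tag{C.1}
$$
Define the flat set at scale $r$ by
$$
D_r=\{x:\ |\nabla m|\le r^{s-1},\quad|\nabla^jm|\le r^s/t_r^j\ \text{ for }2\le j\le k\}.
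$$
Because $k\lambda'<1$, these sets shrink as $r$ decreases.

**Step 1: Count near-critical cubes.** For $Q\in\mathcal Q_r$, let $P$ be the Taylor polynomial of $m$ at its center. Then $|\nabla^j(m-P)|\le Cr^{s-j}$ on $Q$ for $0\le j\le k$. Let
$$
W_Q=\{x\in Q:|\nabla P|\le C_0r^{s-1}\},
$$
where $C_0$ is large enough to include every point of $Q$ with $|\nabla m|\le(2r)^{s-1}$.

By Lemma C.1(b), both $P(W_Q)$ and $m(W_Q)$ lie in $C$ intervals of length $Cr^s$. Hence (A.1) gives $|W_Q|\le Cr^s$. For $\ell\le r$, Lemma C.1(a) then yields
$$
N(W_Q,\ell)\le C\{(r/\ell)^{d-1}+r^s/\ell^d\}.\tag{C.2}
$$

**Step 2: Show that the flat set has codimension two.** For small $r$, the set $D_r\cap Q$ lies in the tame set
$$
V=\{x\in W_Q:|\nabla^jP|\le2r^s/t_r^j\text{ for }2\le j\le k\}.
$$
If $x\in V$, $x'\in Q$, and $|x'-x|\le t_r$, Taylor's formula and (C.1) give
$$
|P(x')-P(x)|\le C(r^s+t_r^{k+1})\le Cr^s.
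$$
Thus $m$ maps the $t_r$-neighborhood of $V$ in $Q$ into $C$ intervals of length $Cr^s$. By (A.1), this neighborhood has volume at most $Cr^s$.

The neighborhood contains a segment of length $t_r$ above each point of any $(d-1)$-dimensional coordinate projection of $V$. Each such projection therefore has volume at most $Cr^s/t_r=o(r^{d-1})$. Also $|V|\le Cr^s=o(r^d)$.

For each fixed dyadic $\delta$ and all sufficiently small $r$, Lemma C.1(a) now gives $N(V,\delta r)\le C\delta^{2-d}$, with $C$ independent of $\delta$. Choose $\delta$ with $C\le\delta^{-\epsilon}$. Since $D_{\delta r}\subset D_r$, iteration yields, for all dyadic $r$,
$$
N(D_r,r)\le Cr^{2-d-\epsilon}.\tag{C.3}
$$

**Step 3: Assign each point a scale.** Choose an interval $H_Q$ of length $h$ for each $Q\in\mathcal Q_\ell$. It suffices to bound the measure of
$$
E=\bigcup_{Q\in\mathcal Q_\ell}\{x\in Q:m(x)\in H_Q\}.
$$
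Fix a small dyadic constant $r_0$. Let $r_1\ge\ell$ be dyadic with $r_1^{s-1}\asymp\ell^{d-1}$.

A point outside $D_{r_1}$ has a largest dyadic scale $r\in[r_1,r_0]$ with $x\notin D_r$. Then either $r=r_0$ or $x\in D_{2r}$. By (C.3), the points assigned scale $r$ lie in at most $Cr^{2-d-\epsilon}$ cubes of $\mathcal Q_r$. We separate these points according to which inequality defining $D_r$ fails.

**Step 4: Handle a large gradient and the set $D_{r_1}$.** In one cube of side $\ell$, the part of $E$ with $|\nabla m|>r^{s-1}$ has measure at most
$$
C\ell^{d-1}h/r^{s-1}.\tag{C.4}
$$
To see this, pass to the Taylor polynomial on that cube. Its values change by at most $Ch$, and its gradient by at most $C\ell^{s-1}=o(r_1^{s-1})$. Some partial derivative of the polynomial thus exceeds $r^{s-1}/2$ in absolute value. Each line in that direction meets the relevant tame set in boundedly many intervals of length at most $Ch/r^{s-1}$.

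For $r=r_0$, summing (C.4) gives $Ch/\ell$. For $r<r_0$, the points lie in the sets $W_Q$. Combining (C.2)–(C.4) bounds their measure by
$$
Cr^{-\epsilon}\big(r^{2-s}h+r^{3-d}h/\ell\big).\tag{C.5}
$$
The same bound with $r=r_1$ covers $E\cap D_{r_1}$. Indeed, at that scale (C.4) is of order $h$, so it holds for all of $E$ in the cube by (A.1).

For $r\in[r_1,1]$, we have
$$
r^{2-s}h\le Cr_1h^\lambda,\qquad r^{3-d}h/\ell\le\max\{h/\ell,\ r_1h^\lambda\}.
$$
Also $h/\ell\le h^{1/2}\le h^{1/k}$. Hence (C.5) is at most $Ch^{-\epsilon}(h^{1/k}+r_1h^\lambda)$.

**Step 5: Handle a large higher derivative.** Suppose $|\nabla^jm(x)|>\beta=r^s/t_r^j$ for some $2\le j\le k$. There is a fixed finite set of unit vectors such that $|\nabla^jf|\le C\max_v|\partial_v^jf|$ for every $f$.

On a cube of side $r$, the Taylor error $Cr^{s-j}$ is a small multiple of $\beta$ if $r_0$ is small. The points in question therefore lie in the tame sets $\{|\partial_v^jP|\ge2c\beta\}$, on which $|\partial_v^jm|\ge c\beta$. Each line in direction $v$ meets such a set in boundedly many intervals. Moreover,
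$$
(h/\beta)^{1/j}=t_r(h/r^s)^{1/j}\le h^{1/k}r^{-s(1/k-\lambda')}\le h^{\lambda'}=o(\ell).
$$
A segment of length $\ell$ meets boundedly many cubes of $\mathcal Q_\ell$, so Lemma C.2 applies to each interval. Integrating over lines and summing over cubes gives the bound
$$
Cr^{2-d-\epsilon}\,r^{d-1}\,h^{1/k}r^{-s(1/k-\lambda')}\log(1/h)
\le Ch^{-\epsilon}\max\{h^{1/k},\ell h^{\lambda'}\}\log(1/h).
$$
Here we used that a power of $r$ is maximized at an endpoint of $[\ell,1]$.

Summing Steps 4 and 5 over the $O(\log(1/h))$ scales gives
$$
|E|\le Ch^{-3\epsilon}(h^{1/k}+r_1h^\lambda).
$$
Since $r_1\asymp h^{(1-\lambda)/(s-1)}$ and $\epsilon$ is arbitrarily small, the proposition follows. ∎

### C.3 Proof of Proposition B.2

For $\gamma=0$, use $\|K_h'\|_1\le C/h$. Assume $\gamma>0$, so that $s>d$. In Steps 1–3, measures are restricted to one cube $Q$.

**Step 1: Treat a polynomial score and weight.** For polynomials $P$ and $a$, the function in Lemma C.1(c) is bounded by $\|a\|_\infty\omega_P(Q,u)$. It is the distribution function of the difference between $\mu_{P,a}$ and a translate by $u$. The total variation of that difference is therefore at most
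$$
C\|a\|_\infty(1+|u|/h)\,\omega_P(Q,h).
$$
Integrate against $|K_h'(u)|$ and use $\int K_h'=0$. This gives
$$
\|K_h'*\mu_{P,a}\|_1\le Ch^{-1}\|a\|_\infty\,\omega_P(Q,h).\tag{C.6}
$$

**Step 2: Allow a Hölder weight.** Let $Q\in\mathcal Q_\ell$. Expand $a$ as a telescoping sum of Taylor polynomials on successive dyadic subcubes. Generation $i$ has $2^{id}$ polynomial terms, each bounded by $C2^{-is}\|a\|_\ell$. Concentration on a subcube is at most concentration on $Q$. Since $s>d$, the bounds are summable. Thus (C.6) holds for general $a$, with $\|a\|_\ell$ in place of $\|a\|_\infty$.

**Step 3: Allow a Hölder score.** Write $z=P+R$, where $P$ is the Taylor polynomial of $m$ on $Q$. Then $\|R\|_\ell\le Ch$ and $\omega_P(Q,h)\le C\omega_m(Q,\ell^s)$. With $h'=h/\sqrt2$, expansion of the entire function $K_h'$ gives
$$
K_h'*\mu_{z,a}=\sum_{i\ge0}\frac{(-1)^i}{i!}\,K_{h'}^{(i)}*K_{h'}'*\mu_{P,aR^i}.
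$$
We have $\|K_{h'}^{(i)}\|_1\le\sqrt{i!}\,(h')^{-i}$ and $\|aR^i\|_\ell\le(Ch)^i\|a\|_\ell$. Step 2 therefore bounds the $L_1$ norm of the series by $Ch^{-1}\|a\|_\ell\,\omega_m(Q,\ell^s)$. Summing over cubes and applying Proposition B.1 proves the result for $b=1$.

**Step 4: Include $b$.** Replace $b$ by its piecewise Taylor polynomial $b_\ell$. Since $\|b_\ell\|_\ell\le C\|b\|_{C^\alpha}$, Step 3 applies to the weight $ab_\ell$. The error $b-b_\ell$ contributes at most $Ch^{-1}\ell^\alpha\|a\|_\infty\|b\|_{C^\alpha}$, and $\ell^\alpha\le Ch^\gamma$. ∎

### C.4 Proof of Theorem B.1 and Theorem 2

Fix a fold and condition on training data satisfying (A.2). Put $\delta=m-\hat m$ and $z_u=\hat m+u\delta$ for $u\in[0,1]$. On each cube, $\delta$ is a Taylor remainder plus a polynomial bounded by $Ch$. Equivalence of norms on polynomials gives $\|\delta\|_\ell\le Ch$.

Under each covariate law, $z_u(X)$ falls in any interval of length $h$ with probability at most $Ch$. Hence $\sup_t\mathbb E_gK_h(t-z_u)\le C$, and likewise with bandwidth $h'=h/\sqrt2$. Write $K_h'=K_{h'}*K_{h'}'$ and apply Proposition B.2. For $b\in\{p_{\mathrm T},Mp_{\mathrm T}\}$ and $i=0,1,2$, we obtain
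$$
\mathbb E_{\mathrm T}\big|(K_h'*\mu_{z_u,\delta^ib})(z_u)\big|\le Ch^{i+\gamma-1}.\tag{C.7}
$$

**Step 1: Bound the smoothing bias.** The identity $\partial_vK_v=vK_v''$ and Proposition B.2, applied at each bandwidth $v$, give
$$
|\eta_h(m)-\eta|\le B\|K_h*F-F\|_1\le B\int_0^hv\,\|K_v'*f_Z\|_1\,dv\le Ch^{1+\gamma}.
$$

**Step 2: Bound the remainder along the score path.** We have
$$
\frac{d^2}{du^2}\eta_h(z_u)=\mathbb E_{\mathrm T\times\mathrm T}\big[M(X)\{\delta(X)-\delta(X')\}^2K_h'\{z_u(X)-z_u(X')\}\big].
$$
Expand the square, integrate over $X'$, and apply (C.7). Each term is $O(h^{1+\gamma})$.

For a bounded function $a$, define
$$
\Gamma_a(x)=\mathbb E_{\mathrm T}\big[\{a(x)-a(X')\}K_h\{\hat m(x)-\hat m(X')\}\big].
$$
Equation (2), Taylor's formula, and Step 1 give
$$
\eta=\eta_h(\hat m)+\mathbb E_{\mathrm T}(\delta\,\Gamma_M)+O(h^{1+\gamma}).\tag{C.8}
$$

**Step 3: Account for the other nuisance functions.** The kernel bound gives $\|\Gamma_a\|_\infty\le C\|a\|_\infty$ and $\|\Gamma_a\|_1\le C\|a\|_1$.

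By change of measure, the first two terms of $\hat\eta$ have total conditional mean
$$
\eta_h(\hat m)+O\big(\|\hat M-M\|_2\|\hat w_{\mathrm{HL}}-w_{\mathrm{HL}}\|_2+n_{\mathrm T}^{-1}\big).
$$
The third has conditional mean
$$
\mathbb E_{\mathrm T}(\delta\,\Gamma_M)+O\big\{h(\|\hat M-M\|_2+\|\hat w_{\mathrm{AL}}-w_{\mathrm{AL}}\|_2)\big\}.
$$
Use (C.8) and $hr_n\le h^2+r_n^2$. The expected absolute conditional bias is at most $C(h^{1+\gamma}+r_n^2+n_{\mathrm T}^{-1})$.

**Step 4: Bound the sampling error.** Each term of $\hat\eta$ averages a kernel over pairs whose second member is a target observation. Apply Hoeffding's decomposition to each.

The first two kernels are bounded, so their degenerate parts have root mean square $O(\rho_n^2)$. The third kernel has second moment $O(h^{-1})$. Its degenerate part has variance
$$
O\{(n_{\mathrm{AL}}n_{\mathrm T}h)^{-1}\}=o(n_{\mathrm T}^{-1}),
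$$
because $n_{\mathrm{AL}}h\to\infty$.

The target projections of the second and third kernels are $O(\|\hat M-M\|_2)$ and $O(h)$, respectively. Let $\tilde F$ and $\tilde G_1$ be the conditional means of $\hat F$ and $\hat G_1$. Before centering, the remaining projections are
$$
\hat M\tilde F(\hat m)+\tilde G_1(\hat m),\qquad
\hat w_{\mathrm{HL}}(Y-\hat M)\tilde F(\hat m),\qquad
\hat w_{\mathrm{AL}}(S-\hat m)\Gamma_{\hat M}.\tag{C.9}
$$
They are bounded, so the conditional standard deviation of $\hat\eta$ is $O(\rho_n)$.

The same argument for $\hat p_1$, with $\hat F$ replaced by one and no third term, gives bias $O(r_n^2)$ and fluctuation $O(\rho_n)$. Since $p_0,p_1\ge1/B$, clipping ensures that
$$
|\hat A-A|\le C(|\hat\eta-\eta|+|\hat p_1-p_1|)
$$
for the fold-averaged estimates. Failure of (A.2) costs $O(n_{\mathrm{AL}}^{-1})$. This proves Theorem B.1. The third term of $\hat\eta$ has mean $O(h)$, so it can be omitted when $\gamma=0$.

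**Step 5: Verify the threshold.** Let $s>s^\star$. Then $k=2$ in (4), and
$$
s\gamma_0=\min\Big\{\frac s2,\ s-d+1+\frac{d-1}{s-1}\Big\}>\frac d2.
$$
For the first entry, use $s>d$. For the second, the inequality is immediate if $s\ge3d/2-1$. Otherwise, add $s-d+1>(d-1)/2$ and $(d-1)/(s-1)>1/2$.

Since $\alpha>d/2$, some admissible $\gamma$ exceeds $d/(2s)$. For that choice, $h^{1+\gamma}=o(n_{\mathrm{AL}}^{-1/2})$.

**Step 6: Identify the limit.** For $b\in\{p_{\mathrm T},Mp_{\mathrm T}\}$,
$$
\frac d{du}(K_h*\mu_{z_u,b})(z_u)=\delta\,(K_h'*\mu_{z_u,b})(z_u)-(K_h'*\mu_{z_u,\delta b})(z_u).
$$
By (C.7), this has $L_1$ norm $O(h^\gamma)$. For $q\in\{f_Z,q_1\}$, Proposition B.2 also gives
$$
\|K_h*q-q\|_1\le\int_0^hv\|K_v''*q\|_1\,dv\le C\int_0^hv^{\gamma-1}dv\le Ch^\gamma.
$$
Consequently,
$$
\|\Gamma_{\hat M}-\Gamma_S\|_1\le C(h^\gamma+\|\hat M-M\|_2).
$$
Boundedness turns this into $L_2$ convergence. The bounded score density also gives $\tilde F(\hat m)-F(Z)=O(h)$ and $\tilde G_1(\hat m)-G_1(Z)=O(h+\|\hat M-M\|_2)$, uniformly in $x$.

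We may therefore replace (C.9) by
$$
MF(Z)+G_1(Z),\qquad w_{\mathrm{HL}}(Y-M)F(Z),\qquad w_{\mathrm{AL}}(S-Z)\Gamma_S
$$
in the centered averages, at a cost of $o_p(\rho_n)$. The influence terms of $\hat p_1$ are $M-p_1$ and $w_{\mathrm{HL}}(Y-M)$. Average over folds and linearize (1), whose derivative in $p_1$ is $-c_A/(p_1p_0)$. This gives the stated expansion.

The plug-in influence values converge in empirical mean square, apart from the contribution of $\hat\Gamma-\Gamma_{\hat M}$. That contribution has mean square $O\{(n_{\mathrm T}h)^{-1}\}$, which is $o(\rho_n^2)$ after division by $n_{\mathrm{AL}}$. The triangle inequality and the law of large numbers give $\hat\sigma_n=\sigma_n+o_p(\rho_n)$.

All bounds are uniform over $\mathcal P$, and the influence functions are uniformly bounded. The Lindeberg–Feller theorem completes the proof. ∎

### C.5 Proof of Theorem B.2

The base score is a sum of univariate functions with Cantor sets of critical values, following Grinberg's (1985) version of Whitney's example. We must also keep its density bounded. The priors use moment matching as in Lepski, Nemirovski and Spokoiny (1999).

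Put
$$
d'=d-j,\qquad s'=\frac{d'}{1-\kappa}>\max\{s,1\},\qquad\theta=2^{-s'}.
$$
Fix $\epsilon\in(0,1/4)$. In this proof, choose an integer $I$ so that
$$
h=\theta^I,\qquad\ell=h^{1/s}\asymp n^{-(1+\epsilon)/(2s+d)}.
$$

**Step 1: Construct a univariate function.** Fix $\bar s\in(\max\{s,1\},s')$ and let
$$
\chi(u)=\frac{u^{\bar s}}{u^{\bar s}+(1-u)^{\bar s}},\qquad0\le u\le1.
$$
This function is in $C^s$ and is smooth with positive derivative on $(0,1)$. Its derivatives of orders $1,\dots,\lceil s\rceil-1$ vanish at both endpoints. For uniform $U$, the density of $\chi(U)$ is at most $C\min\{t,1-t\}^{1/\bar s-1}$.

Let $T=(1-\theta)\sum_{i\ge0}\beta_i\theta^i$, where the $\beta_i$ are independent fair bits. Its support $\mathcal C$ is a Cantor set with $2^i$ intervals of length $\theta^i$ at generation $i$. Construct a second Cantor scheme in the domain $[0,1]$, with interval lengths $L_i=2^{-i}(i+1)^{-2}$. Its middle gaps have length $L_i-2L_{i+1}\asymp2^{-i}(i+1)^{-3}$.

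Define $b:[0,1]\to[0,1]$ by two rules.

- For $i<I$, map the middle gap of each generation-$i$ domain interval onto the corresponding gap of $\mathcal C$, using an affine copy of $\chi$.
- Divide each generation-$I$ domain interval into the same odd number of equal pieces, of length comparable to $\ell$. Map these pieces alternately up and down the corresponding generation-$I$ interval of $\mathcal C$, again using $\chi$.

The second rule is possible because $s<s'$ implies $\ell=o(L_I)$.

Each piece has height at most $C(\text{length})^s$, and the pieces join continuously with vanishing derivatives. Thus $\|b\|_{C^s}\le C$ for $s>1$. For $s\le1$, use also that slopes on gaps are bounded and that the net rise across a generation-$I$ interval is $h\le CL_I$. Extend $b$ to an even function of period two.

**Step 2: Bound the density of the base score.** Let $\nu_i$ be the law of $T$ plus an independent uniform variable on $[-2\theta^i,2\theta^i]$. Its density is at least $(2\theta)^{-i}/4$ within distance $\theta^i$ of $\mathcal C$.

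The generation-$i$ pieces of $b$ have total length $e_i$, where $e_i\le C(i+1)^{-3}$ for $i<I$ and $e_I=(I+1)^{-2}$. Their images are $2^i$ disjoint intervals with endpoints in $\mathcal C$. At distance between $\theta^{i+l+1}$ and $\theta^{i+l}$ from the nearer endpoint, they contribute density at most
$$
Ce_i(2\theta)^{-i}\theta^{l(1/\bar s-1)}=Ce_i\,(2\theta^{1/\bar s})^l\,(2\theta)^{-(i+l)}.
$$
Since $2\theta^{1/\bar s}<1$, we obtain the domination of measures
$$
\operatorname{Law}\{b(U)\}\le\sum_{i\ge0}c_i\nu_i,\qquad\sum_{i\ge0}(1+i)c_i\le C,\tag{C.10}
$$
with $C$ independent of $I$.

Write the covariates as $(y,x)\in[0,1]^j\times[0,1]^{d'}$. Define $\varpi(y)=\sum_iy_i^{k_i}$ and
$$
H_0(y,x)=\varpi(y)+\sum_{l=1}^{d'}\theta^{(l-1)/d'}b(3x_l),\qquad m_0=\frac14+\frac{H_0}{2d}.
$$
Then $m_0\in[1/4,3/4]$ and $\|m_0\|_{C^s}\le C$.

For independent copies $T_l$ of $T$, the digits of $\sum_l\theta^{(l-1)/d'}T_l$ interleave. The sum is a Bernoulli series with ratio $\theta^{1/d'}=2^{-1/(1-\kappa)}\le1/2$. It therefore gives each interval of length $u$ probability at most $Cu^{1-\kappa}$. If $j=0$, this and (C.10) show that $H_0$ has a bounded density.

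If $j\ge1$, the Dirichlet integral shows that $\varpi(y)$ has density at most $Ct^{\kappa-1}$. Apply (C.10) in each coordinate, and consider a term whose first index is $i$. Convolving $\varpi(y)$ with the corresponding uniform variable gives density at most $C(|t|+\theta^i)^{\kappa-1}$. Convolving further with the Bernoulli series and summing over dyadic distances gives density at most $C(1+i)$. By (C.10), $H_0$ again has a bounded density.

**Step 3: Define the perturbations and priors.** Take all covariate laws uniform. Let $M$ be a $C^\infty$ function of $x_1$ with values in $[0,1]$ and mean $1/2$, equal to one on $[0,1/3]$ and zero on $[2/3,1]$. Then
$$
A=4\iint M(X)\{1-M(X')\}\,\mathbb I\{m(X)>m(X')\}\,dX\,dX'.\tag{C.11}
$$

A *block* is a product of $d'$ generation-$I$ domain intervals, scaled into $[0,1/3]^{d'}$. There are $2^{Id'}$ blocks. A *case cell* is $[0,\ell]^j$ times a product of increasing pieces in one block. Its translate by $2/3$ in $x_1$ is a *control cell* of the same block. Thus $M=1$ on case cells and $M=0$ on control cells.

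In local coordinates $u\in[0,1]^{d'}$, every cell of block $v$ has
$$
H_0=t_v+\varpi(y)+h\psi(u),\qquad\psi(u)=\sum_l\theta^{(l-1)/d'}\chi(u_l),
$$
with the same constant $t_v$.

Fix an even integer $J\ge6/\epsilon$. Let $\phi\ge0$ be smooth, nonzero, and supported in $[1/4,3/4]^{d'}$. Let $\zeta$ be a smooth cutoff that equals one near the origin and has support in $(-1,1)^j$; take $\zeta=1$ if $j=0$. Perturb $H_0$, and hence $m_0$, by adding
$$
h\xi\,\phi(u)\zeta(y/\ell)\ \text{ on a case cell},\qquad h\xi'\phi(u)^J\zeta(y/\ell)\ \text{ on a control cell}.
$$

For sufficiently small $|\xi|$ and $|\xi'|$, the total perturbation has $C^s$ norm at most one. With the other coordinates fixed, it replaces $\chi(u_1)$ by another increasing bijection of $[0,1]$. This bijection agrees with $\chi$ outside $[1/4,3/4]$ and has derivative at least $\chi'/2$. Its image measure is therefore at most a constant times that of $\chi$. All perturbed scores thus belong to $\mathcal P$, for a constant $B$ independent of $n$, $J$, and $\epsilon$.

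For a small constant $a>0$, let $\pi_+$ put mass $2^{1-J}\binom Ji$ at $ia$ for even $i\in\{0,\dots,J\}$. Define $\pi_-$ likewise using odd $i$. These laws have equal moments of all orders below $J$.

Under hypothesis $\tau\in\{+,-\}$, draw independent fair signs $\varsigma_v$ for the blocks. Set $\xi'=a\varsigma_v$ in all control cells of block $v$. In its case cells, draw independent values $\xi\sim\pi_{\tau\varsigma_v}$.

**Step 4: Separate the mean AUC values.** In (C.11), the joint law of $\{m(X),m(X')\}$ depends on $\tau$ only when $X$ and $X'$ lie in a case cell and a control cell of the same block. Let $\Lambda(\xi,\xi')$ be the measure of $\{m(X)>m(X')\}$ on one such pair of cells. If each block has $N_0$ case cells, then
$$
\mathbb E_+A-\mathbb E_-A=2\cdot2^{Id'}N_0^2\int\{\Lambda(\xi,a)-\Lambda(\xi,-a)\}\,d(\pi_+-\pi_-)(\xi).\tag{C.12}
$$

Let $V_0$ be the $x$-volume of a cell, so that $N_0V_0\asymp L_I^{d'}$. Substitute $y_i=h^{1/k_i}\tilde y_i$. Since $k_i<s$, the rescaled domain exhausts $[0,\infty)^j$ and the cutoff tends to one.

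For $j\ge1$, the image of Lebesgue measure under $\varpi(\tilde y)-\varpi(\tilde y')$ has density $c|t|^{2\kappa-1}$. The defining convolution converges because $\kappa<1/2$. For $j=0$, the image is a point mass at zero. Let $\Theta$ be a primitive of this locally finite measure.

The difference of indicators in (C.12) is supported where $|\varpi(\tilde y)-\varpi(\tilde y')|\le C$, a set of finite measure. Dominated convergence gives
$$
\frac{\Lambda(\xi,a)-\Lambda(\xi,-a)}{V_0^2h^{2\kappa}}\longrightarrow\Lambda_\infty(\xi,a)-\Lambda_\infty(\xi,-a),
$$
where
$$
\Lambda_\infty(\xi,\xi')=\iint\Theta\{\psi(u)+\xi\phi(u)-\psi(u')-\xi'\phi(u')^J\}\,du\,du'.
$$

Near the support of $\phi$, the function $\psi$ is a smooth submersion. Each perturbation therefore changes its image measure by a compactly supported density that is smooth in both the value and the parameter. Up to terms depending on only one parameter, $\Lambda_\infty$ is smooth near zero.

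Let $\mu$ be the smooth density of the image of $\phi^Jdu$ under $\psi$. The $J$th derivative of the case image measure at $\xi=0$ is $\mu^{(J)}$. The first derivative of the control image measure at $\xi'=0$ is $-\mu'$. The Fourier transform of $\Theta'$ is a positive multiple of $|\omega|^{-2\kappa}$. Since $J$ is even,
$$
\big|\partial_\xi^J\partial_{\xi'}\Lambda_\infty(0,0)\big|=\Big|\int\mu^{(J)}\,(\Theta'*\mu)\Big|=c\int|\omega|^{J-2\kappa}|\hat\mu(\omega)|^2d\omega>0.
$$

Integration against $\pi_+-\pi_-$ is a multiple of a $J$th finite difference. The limiting mixed difference in (C.12) is therefore nonzero for a sufficiently small fixed $a$. Using $2^{-Id'}=h^{1-\kappa}$, we conclude that, for large $n$,
$$
|\mathbb E_+A-\mathbb E_-A|\ge c\,2^{Id'}L_I^{2d'}h^{2\kappa}\ge c\,h^{1+\kappa}(\log n)^{-4d'}.\tag{C.13}
$$

**Step 5: Compare the data laws.** The gold and target samples carry no information about $\tau$. Reveal the signs $\varsigma_v$ and condition on the surrogate covariates. Only labels in case cells can distinguish the hypotheses, and they are independent across cells.

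Consider a cell with $N$ observations. Its likelihood ratio relative to $m_0$ is $\prod_{i=1}^N(1+\xi R_i)$. Under $m_0$, the $R_i$ are independent, centered, and bounded by $Ch$. Moment matching removes all terms of degree below $J$. By orthogonality, the squared $L_2$ distance between the two mixture likelihood ratios is at most
$$
\sum_{i\ge J}\binom Ni(Ch)^{2i}.
$$
We have $\mathbb E\binom Ni\le(Cn\ell^d)^i/i!$ and $n\ell^dh^2\asymp n^{-\epsilon}$. The expected total variation distance in one cell is thus at most $Cn^{-\epsilon J/2}\le Cn^{-3}$. There are at most $Cn^2$ cells, so the full data mixtures are within $C/n$ in total variation.

Every estimator $\tilde A$ with values in $[0,1]$ consequently satisfies
$$
2\sup_{\mathcal P}\mathbb E|\tilde A-A|\ge|\mathbb E_+A-\mathbb E_-A|-C/n.
$$
Since $(1+\epsilon)(1+\kappa)s/(2s+d)<1$, the bound (C.13) dominates $C/n$. Letting $\epsilon$ be arbitrarily small proves the theorem. ∎

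### C.6 Proof of Theorems 1 and 3 and Corollary B.1

**Theorem 1.** For $s>s^\star$, the upper bound follows from Theorem B.1 and Step 5 of its proof. For the matching lower bound, take uniform covariates, $m=1/4+x_1/2$, and $M=1/2+t(x_1-1/2)$. Then $A=1/2+t/3$. Le Cam's two-point inequality with $t=0$ and $t=cn^{-1/2}$ gives $\mathcal R_n\ge cn^{-1/2}$.

For $s<d$, apply Theorem B.2 with $j=0$. For $d\le s<s^\star$, we have $d\ge4$, and it applies with $j=1$ and $k_1=3$. The resulting exponents, $s/(2s+d)$ and $4s/\{3(2s+d)\}$, are below $1/2$ on these ranges.

**Theorem 3.** Part (a) uses Theorem B.1 with $\gamma=0$ and Theorem B.2 with $j=0$.

For (b), apply Theorem B.2 with $j=1$ and $k_1=k$. Theorem B.1 gives the upper bound, because $s\gamma_0\le s/3<d/2<\alpha$. The exponents agree exactly when
$$
s(1-1/k)-(d-1)+\frac{d-1}{s-1}\ge0.
$$
The left side increases in $s$ for $s\ge d\ge4$ and is positive at $s_k$. At $s_{k+1}$ it equals
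$$
(d-1)\{(s_{k+1}-1)^{-1}-k^{-2}\}.
$$
This is nonnegative for $d\le8$, since then $s_{k+1}\le28/3$ and $k\ge3$.

For (c), consider $s_k$ with $3\le k<d$. By (b), the exponent immediately to its left is $(1+1/k)s/(2s+d)$, whose limit is below $1/2$. As $s\downarrow s_k$,
$$
\gamma_0\longrightarrow\min\Big\{\frac1{k-1},\ \frac1k+\frac{1-1/k}{s_k-1}\Big\}>\frac1k.
$$
Theorem B.1 therefore gives a jump. At $s=d$, the left limit is $1/3$ by (a), while $\gamma_0$ has a positive right limit.

**Corollary B.1.** For large $d$, we have $\gamma_0\ge\lambda\to1-1/\tau$. Theorem B.1 makes the limiting exponent at least $(2\tau-1)/(2\tau+1)$.

Conversely, fix a rational number $\kappa=j/k_0\in(1-1/\tau,1/2)$. For large $d$, Theorem B.2 applies with $k_1=\dots=k_j=k_0$. The exponent is then at most $(1+\kappa)\tau/(2\tau+1)$. Let $\kappa\downarrow1-1/\tau$. ∎
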